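# Minimum Cost Multicommodity Flow on a Ring with Chords Is as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shepherd and Zhang showed that on a ring a half-integral minimum cost multicommodity flow can be found by rerouting two commodities at a time. If non-crossing chords are added to the ring, feasibility is still decided by the cut condition. We show that minimizing the cost then becomes as hard as linear programming. Any system $Az=b$, $0\le z\le d$, with $b,d$ integral and $A$ a $0,\pm1$ matrix with $N$ nonzeros, reduces to an undirected outerplanar instance with $O(N\log^2N)$ nodes and commodities. All commodities pay the same nonnegative edge costs. If the system is solvable, its solutions correspond one-to-one to the optimal flows, and its integer solutions to the integer optimal flows. Errors grow only by a polynomial factor. If quadratic size is allowed, all the chords may share one end.

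We also determine how far the good behaviour of rings extends. Consider the 2-connected members of a class of graphs closed under minors and subdivision. The denominators of optimal flows and the coefficients of improving pivots can be kept polynomial if these graphs have boundedly many nodes of degree at least three. Otherwise both are exponential in the worst case.

**Keywords:** *Multicommodity flow, outerplanar networks, linear programming, fractionality, graph minors.*

## 1 Introduction

An instance of *minimum cost multicommodity flow* consists of an undirected *supply graph* $G=(V,E)$ with capacities $u:E\to\mathbb Z_+$ and costs $w:E\to\mathbb Z_+$, and a simple *demand graph* $H=(V,F)$ with positive integer demands $h$. The supply graph may have parallel edges. A *flow* $x$ gives a nonnegative value to each path of $G$ that joins the ends of a demand edge. Let $\mathcal P_f$ be the set of these paths for $f\in F$, and let $l_x(e)=\sum_{P\ni e}x(P)$ be the *load* of an edge $e$. The flow *fulfils* $h$ if

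$$\sum_{P\in\mathcal P_f}x(P)=h(f)\qquad(f\in F),\tag{1}$$

and it is *feasible* if in addition

$$l_x(e)\le u(e)\qquad(e\in E).\tag{2}$$

We seek a feasible flow of least cost $\sum_e w(e)l_x(e)$.

This is a linear program, and one would like to solve it exactly by methods as simple as those for a single commodity. Shepherd and Zhang [15] did so when $G$ is a ring. Each of their pivots raises some path values by $\epsilon$ and lowers others by $\epsilon$, and the optimum they reach is half-integral. They pointed out the lack of a combinatorial algorithm for general networks, and asked which linear programs admit pivots of this kind.

The natural next networks are rings with non-crossing chords, that is, the 2-connected outerplanar graphs. For feasibility these behave just like rings. By the theorem of Okamura and Seymour [12], the cut condition guarantees a half-integral feasible flow, and Frank [7] settled integer feasibility as well. One might therefore hope for a minimum cost version of the Okamura–Seymour theorem. Brandes et al. [2] showed that shortest edge-disjoint paths are NP-hard to find in planar graphs with terminals on the outer face, but that result concerns integer flows and allows interior nodes.

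Some flow problems are known to contain all of linear programming. Itai [10] proved this for two commodities in general directed graphs, and Ding, Kyng and Zhang [4] made his reduction nearly linear. De Loera and Onn [3] represented every rational polytope, with its integer points, by $r\times c\times3$ tables with given line sums. Such tables can be read as flows in $K_{3,r+c}$. In these results feasibility is already the hard part, and the networks are not planar. Planarity does give faster algorithms when there are few commodities [6].

We show that, when the number of commodities is unrestricted, the minimum cost problem on outerplanar graphs contains all of linear programming. Theorem 2 represents every bounded system with a $0,\pm1$ matrix and integral data on a *fan*, which is a ring whose chords all meet one node. Theorem 4 represents it on an outerplanar graph of nearly linear size. Thus a fast high-accuracy algorithm for these networks would be equally fast, up to logarithmic factors, for all polynomially bounded linear programs (Corollary 7). The reduction uses one observation repeatedly: a ladder with shrinking rungs, glued onto an edge of a fan, reverses the order of a whole group of commodities at linear expense.

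We then classify network topologies. Fractionality has traditionally been studied by restricting the demand graph [8, 11]. We restrict the supply graph instead, to a class closed under minors and subdivision, and consider its 2-connected members. Theorem 8 shows that there are only three possibilities.

- Every member is a ring, and optima are half-integral.
- Half-integrality fails, but denominators and pivot coefficients of polynomial size suffice.
- Both must be exponential. This happens exactly when the class contains one of three explicit families.

It would be interesting to know which classes of the third kind contain all of linear programming, and what the classification becomes without closure under subdivision.

## 2 Multicommodity Flows in Rings with Chords

Throughout this section, $A$ is an $m\times n$ matrix with entries $0,\pm1$. It has no zero row or column, and it has $N\ge2$ nonzeros. The vector $b$ is integral, $d$ is positive and integral, and

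$$Q=\{z\in\mathbb R^n: Az=b,\ 0\le z\le d\}.$$

Any bounded system of equations in nonnegative variables with integer data can be put in this form in polynomial time. One introduces variables for the multiples $2^iz_j$ and expands the coefficients in binary. This preserves integer points.

An instance, together with an integer $B$ and edges $e_1,\dots,e_n$, *represents* $Q$ if the following hold.

- Every feasible flow costs at least $B$.
- The map $x\mapsto(l_x(e_1),\dots,l_x(e_n))$ is a bijection from the feasible flows of cost $B$ onto $Q$.
- A feasible flow of cost $B$ is integral if and only if its image is.

### 2.1 Turning Costs into Equations

Suppose that $G,H,h$ and positive integer edge lengths $\ell$ are given. A *geodesic* of a demand edge $f$ is a shortest path in $\mathcal P_f$, and $\mathrm{dist}(f)$ is its length. A flow is *geodesic* if it fulfils $h$ and uses only geodesics.

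Choose a set $S$ of *pinned* edges, with a target load $u(e)\in\mathbb Z_+$ for each. A pinned edge gets capacity $u(e)$ and cost $\ell(e)-1$. Every other edge gets capacity $\sum_f h(f)$ and cost $\ell(e)$. Put

$$B=\sum_f h(f)\,\mathrm{dist}(f)-\sum_{e\in S}u(e).$$

The following is complementary slackness, used to design an instance.

**Proposition 1** *Every feasible flow costs at least $B$. The feasible flows of cost $B$ are exactly the geodesic flows which give each pinned edge its target load.*

**Proof:** For every $x$ fulfilling $h$,

$$\mathrm{cost}(x)-B=\sum_f\sum_{P\in\mathcal P_f}x(P)\bigl(\ell(P)-\mathrm{dist}(f)\bigr)+\sum_{e\in S}\bigl(u(e)-l_x(e)\bigr).\tag{3}$$

All terms are nonnegative when $x$ is feasible, and the capacity of an unpinned edge cannot be exceeded. □

**Shifts and Excesses:** In all our constructions each demand edge has exactly two geodesics, one of which we call its *first route*. We fix an integral geodesic *reference flow*. A geodesic flow is then described by its *shifts* $\xi_f$, where $\xi_f$ is the flow on the first route of $f$ minus its reference value.

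The *excess* of an edge is its load minus its reference load. It is a sum of terms $\pm\xi_f$, with sign $+$ when only the first route of $f$ uses the edge, and sign $-$ when only the other route does. To *pin an edge at $c$* is to make its target the reference load plus $c$. This imposes the equation "excess $=c$". When $c$ is not mentioned it is $0$.

If a target comes out negative, no geodesic flow meets the equations. We then replace that target by $0$ and put $B=-1$, so that again no flow has cost $B$.

Feasibility plays no part in the difficulty of these instances. Adding an unpinned edge of length $\ell(e)+1$ parallel to each pinned edge $e$ changes no geodesic, and makes a feasible flow evident.

### 2.2 A Reduction to Fans

A fan consists of a path, the *rim*, and a *hub* joined to each rim node by a *spoke*.

**Theorem 2** *In polynomial time one can construct an instance which represents $Q$ on a fan with $O(n(m+n))$ nodes.*

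**Proof:** We first remove the zero coefficients. Introduce copies $z'_j$ with $0\le z'_j\le d_j$. Write down the equation $\sum_j(z_j-z'_j)=0$ and, for each $j$, the same equation with the sign of the $j$th term reversed. Together these say that $z'=z$.

Next replace row $i$ of $Az=b$ by an equation with right-hand side $2b_i$. In it the pair $z_j,z'_j$ has coefficients $A_{ij},A_{ij}$ if $A_{ij}\neq0$, and $1,-1$ otherwise. We now have $m+n+1$ equations with all coefficients $\pm1$, in $2n$ bounded variables which we rename $\zeta_1,\dots,\zeta_{2n}$.

**The Fan:** Let $k=4n+1$. Number the rim nodes $1,2,\dots$. Give rim edges length $2$ and spokes length $k$. All demand edges have the form $f_i=\{i,i+k\}$. Such a demand has exactly two geodesics: its first route along the rim, and the route over two spokes. Any other path uses two spokes and a rim edge, and so is longer.

Let $\xi_i$ be the shift of $f_i$, taken to be $0$ when $f_i$ is absent or $i\le0$. Then

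$$\text{rim edge }\{i,i+1\}\text{ has excess }\xi_{i-k+1}+\dots+\xi_i,\qquad\text{the spoke at }i\text{ has excess }-\xi_i-\xi_{i-k}.\tag{4}$$

Think of $k$ registers, initially zero, where step $i$ overwrites register $i \bmod k$ with $\xi_i$. At each step we may do one of three things.

- *Clear* the register, by omitting $f_i$.
- *Negate* it, by pinning the spoke at $i$.
- *Free* it, by doing neither.

After any step we may also *check* that the registers sum to a given integer, by pinning the rim edge $\{i,i+1\}$. A *pass* is $k$ consecutive steps. Name the registers, in order, $W,X_1,Y_1,\dots,X_{2n},Y_{2n}$.

**The Program:** The first pass frees each $X_j$ and clears the other registers. We call the value of $X_j$ after this pass $-\zeta_j$. Say that the state is *clean* if $X_j=\pm\zeta_j$ for each $j$, with known signs, and all other registers are zero. From a clean state we impose an equation $\sum_j s_j\zeta_j=c$, where $s_j=\pm1$, in two passes.

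1. Free $W$ and check for sum $0$. Then do the following for each $j$. If $X_j=s_j\zeta_j$, negate it. Otherwise free it and check for sum $0$, which forces it to keep its value. In either case, then free $Y_j$ and check for sum $0$.
2. Clear $W$ and each $Y_j$, and negate each $X_j$. At the end, check for sum $c$.

Each check in the first pass merely determines the register just freed, and so places no condition on $\zeta$. After that pass $X_j=-s_j\zeta_j$. After the second pass the state is clean with $X_j=s_j\zeta_j$, and the last check is the desired equation.

We treat all the equations in this way. This takes $2(m+n+1)+1$ passes, so the rim needs $O(n(m+n))$ nodes.

**The Demands:** Give the demand edge which creates $\zeta_j$ the upper bound of $\zeta_j$ as its demand, with all its reference flow on the rim. Its flow through the hub is then $\zeta_j$, so nonnegativity of flow gives exactly the bounds on $\zeta_j$. The spoke at its left end carries no other geodesic, and so has load $\zeta_j$. The spokes belonging to $z_1,\dots,z_n$ serve as $e_1,\dots,e_n$.

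Every later shift is an integer linear form in $\zeta$, of absolute value at most $D=2\sum_jd_j$. Give these demand edges demand $2D$, split equally in the reference flow. They then impose no further condition. Proposition 1 completes the proof. □

Taking $A$ to be a $0,1$ matrix and $b,d$ to be all-ones vectors gives the exact cover problem. All numbers in the instance are then polynomially bounded.

**Corollary 3** *Minimum cost integer multicommodity flow is strongly NP-hard on fans.*

### 2.3 A Version with Nearly Linear Size

The fan spends a full pass on every equation, however sparse it is. To avoid this we make one copy of a variable for each of its occurrences, and sort the copies by equation.

**Theorem 4** *With $O(N\log^2N)$ arithmetic operations one can construct an instance which represents $Q$ on a simple 2-connected outerplanar graph, with the following properties.*

1. *There are $O(N\log^2N)$ nodes and demand edges. The costs are $O(N)$, and each demand is an entry of $d$.*
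2. *Let $0\le\epsilon<1$. Suppose that $x$ fulfils the demands, exceeds no capacity by more than $\epsilon$, and costs at most $B+\epsilon$. Then $(l_x(e_1),\dots,l_x(e_n))$ violates each constraint of $Q$ by $O(N^4\epsilon)$.*

**Proof:** The network has *stages* $t=0,\dots,T$. Each stage has a partition of the *positions* $1,\dots,N$ into intervals, called *cells*. The partitions are chosen later.

**The Network:** Start with a fan whose rim nodes are even integers. The cell $[\alpha,\beta]$ of stage $t$ contributes the rim edge from

$$L_0=2(tN+\alpha-1)\quad\text{to}\quad R_0=2(tN+\beta).$$

Its length is $R_0-L_0=2r$, where $r=\beta-\alpha+1$. All spokes have length $N$.

Onto this rim edge glue a ladder. It has a left rail $L_0,L_1,\dots,L_r$, a right rail $R_0,R_1,\dots,R_r$, and rungs $L_jR_j$ for $1\le j\le r$. Rail edges have length $2$, and rung $j$ has length

$$\rho_j=2(r-j)+1.$$

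We call the rail edge $R_0R_1$ the *foot* of the ladder. Since the ladders are glued onto distinct outer edges, the graph is outerplanar.

For a position $i$ in the cell, put

$$\mathrm{out}(t,i)=L_{i-\alpha+1},\qquad \mathrm{in}(t,i)=R_{\beta-i+1},\qquad c(t,i)=2(tN+i)-1.$$

Thus $L_0<c(t,i)<R_0$. The rung at $\mathrm{out}(t,i)$ has length $R_0-c(t,i)$, and the rung at $\mathrm{in}(t,i)$ has length $c(t,i)-L_0$.

For $1\le t\le T$ and each position $i$, a demand edge $f(t,i)$ joins $\mathrm{out}(t-1,i)$ to $\mathrm{in}(t,i)$. Write its ends as $L_j$ and $R'_{j'}$, with primes for the second ladder. It has two natural routes.

- The *first route* crosses the rung at $L_j$ and descends the right rail to $R_0$. It follows the rim to $L'_0$, climbs the left rail, and crosses the rung to $R'_{j'}$.
- The *hub route* descends the left rail to $L_0$, takes two spokes to $R'_0$, and climbs the right rail.

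**Lemma 5** *These two routes are exactly the geodesics of $f(t,i)$.*

**Proof:** Work first inside one ladder, and regard $L_0R_0$ as rung $0$, of length $\rho_0=2r$. The rail is the unique shortest path from $L_j$ to $L_0$. A path from $L_j$ to $R_0$ which uses rung $a$ has length at least

$$2|j-a|+2a+\rho_a,$$

with equality only if it uses no other rung. This bound equals $2j+\rho_a$ for $a\le j$, and $2a+\rho_j$ for $a\ge j$. Its unique minimum is therefore at $a=j$. The same holds with left and right exchanged. The case $j=0$ shows that no geodesic makes a detour through a ladder.

A geodesic of $f(t,i)$ thus enters the fan at $L_0$ or $R_0$, stays in the fan, and leaves it at $L'_0$ or $R'_0$. Subtract the constant $2j+2j'$ from all lengths, and put $c=c(t-1,i)$ and $c'=c(t,i)=c+2N$. Entering at $L_0$ costs $0$, and entering at $R_0$ costs $R_0-c$. Leaving at $R'_0$ costs $0$, and leaving at $L'_0$ costs $c'-L'_0$.

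A path through the hub now has length at least $2N$, with equality only for the hub route. A path along the rim has the length of a real interval which starts at $c$ or at $L_0<c$, and ends at $c'$ or at $R'_0>c'$. This is at least $2N$, with equality only for the first route. □

Let $\xi(t,i)$ be the shift of $f(t,i)$, with $\xi(0,i)=\xi(T+1,i)=0$. We view $\xi(t,\cdot)$ as the input of stage $t$ and $\xi(t+1,\cdot)$ as its output. For the cell $[\alpha,\beta]$ of stage $t$, Lemma 5 gives the following excesses:

$$\text{rung at }\mathrm{in}(t,i):\quad \xi(t,i)+\xi(t+1,\alpha+\beta-i),\tag{5}$$

$$\text{foot}:\quad \sum_{i=\alpha}^{\beta}\xi(t+1,i)-\sum_{i=\alpha}^{\beta}\xi(t,i).\tag{6}$$

**Operations:** We obtain three kinds of cell.

- *Reverse.* Pin all rungs. The output is the input reversed and negated.
- *Keep.* Take a single position and pin the foot. The output equals the input.
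- *Test.* Take two positions, and pin both rungs and the foot. On input $(p,q)$ the rungs force the output $(-q,-p)$, and the foot forces $p+q=0$. So the cell imposes $p+q=0$ and passes its input on unchanged.

The next lemma is the standard divide-and-conquer method for sorting by reversals (cf. [14]). A *round* reverses each interval of some partition of the positions.

**Lemma 6** *Any permutation of $N$ items can be carried out in $\lceil\log_2N\rceil^2$ rounds, which can be found in $O(N\log^2N)$ time.*

**Proof:** A $0,1$ string can be sorted in $\lceil\log_2N\rceil$ rounds. Sort its two halves simultaneously to get $0^a1^b0^c1^d$, and then reverse the part $1^b0^c$. For a permutation, label each item by the half in which it must finish, sort the labels, and recurse on both halves simultaneously. □

**The Program:** Assign the positions to the nonzero entries of $A$, listed column by column.

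1. Stage $0$ has singleton cells and no pinned edge.
2. Stage $1$ tests the first and second positions of each column, its third and fourth, and so on. Stage $2$ tests its second and third, its fourth and fifth, and so on. Both stages keep all other positions. The positions of column $j$ are now forced to carry $z_j,-z_j,z_j,\dots$ for some number $z_j$.
3. The next stages use reversals and Lemma 6 to list the entries row by row.
4. The next stage has singleton cells. Each reverses or keeps its input, so that the position of entry $(i,j)$ carries $A_{ij}z_j$.
5. The cells of the last stage are the rows of $A$. The foot for row $i$ is pinned at $-b_i$.

Here $T=O(\log^2N)$. The pinned equations say precisely that each shift equals $z_j$ or $-z_j$, with known index and sign, and that $Az=b$.

Give demand $d_j$ to each demand edge whose shift is $\pm z_j$. Put all its reference flow on the hub route if the sign is $+$, and on the first route if the sign is $-$. Its two routes then carry $z_j$ and $d_j-z_j$ in some order. Hence the flow is nonnegative exactly when $0\le z\le d$, and integral exactly when $z$ is.

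Let $e_j$ be the rung in stage $0$ for the first position of column $j$. Its load is $z_j$. By Proposition 1 the instance represents $Q$, and property 1 is immediate.

**Errors:** Let $x$ be as in property 2, and put $\eta=(|S|+1)\epsilon$. Since lengths are integral, (3) shows that the total flow on non-geodesics is at most $\eta$, and that each pinned load is within $\eta$ of its target. Move the non-geodesic flow to hub routes. No load changes by more than $\eta$, so the resulting geodesic flow satisfies each pinned equation to within $2\eta$.

Let $z_j$ be its load on $e_j$, so that $0\le z\le d$. Each relation $\xi(t,i)=\pm z_j$ above is a combination of $O(N+T)$ pinned equations with bounded coefficients. Hence

$$\|Az-b\|_\infty=O\bigl(N(N+T)\eta\bigr)=O(N^4\epsilon).$$

Finally, $|l_x(e_j)-z_j|\le\eta$ for each $j$, which gives property 2.

**End Proof of Theorem 4.**

In the next statement $\tilde O$ hides powers of the logarithms of the size and of $1/\epsilon$, and time counts arithmetic operations. A linear program is *polynomially bounded* if its integer data and its feasible solutions are bounded by a polynomial in its number of nonzeros. As in [4], we treat the objective as one more inequality.

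**Corollary 7** *Let $a\ge1$. Consider feasible outerplanar instances with $M$ nodes and demand edges and polynomially bounded data. Suppose that in time $\tilde O(M^a)$ one can find the loads of a flow which fulfils the demands, exceeds no capacity by more than $\epsilon$, and costs at most $\epsilon$ more than the optimum. Then every feasible polynomially bounded linear program with $N$ nonzeros can be solved to additive error $\epsilon$ in time $\tilde O(N^a)$.*

**Proof:** The first steps of the reduction in [4] convert such a program, in nearly linear time, into a system of the form $Q$. This system has $O(N\log N)$ nonzeros and polynomially bounded $b,d$, and the loss of accuracy is polynomial. Apply Theorem 4, and round the resulting vector into the box $0\le z\le d$. □

## 3 Multicommodity Flows in Other Networks

### 3.1 The Classification

A *topology class* is a class $\mathcal T$ of graphs closed under taking minors and under subdividing edges. Loops are discarded. Subdivision corresponds to placing further terminals along existing links. An instance splits into independent instances on the blocks of its supply graph, so we consider only 2-connected graphs. A *branch node* is a node of degree at least three.

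We measure the instances on 2-connected members of $\mathcal T$ with at most $n$ edges in two ways.

- $\varphi(n)$ is the least $K$ such that every feasible instance has a $1/k$-integral optimal flow for some $k\le K$.
- $\kappa(n)$ is the least $K$ such that every non-optimal vertex $x$ of the polytope of feasible flows has an integral *improving direction* $g$ with $\|g\|_\infty\le K$. This means that $x+\epsilon g$ is feasible and cheaper than $x$ for small $\epsilon>0$.

The pivots of [15] correspond to $\kappa=1$.

Three families of graphs appear.

- The *$q$-fan* has $q$ rim nodes.
- The *$q$-necklace* is a ring of $q$ edges with every edge doubled.
- The *$q$-fork* has nodes $a,b,p_1,\dots,p_q$. Each $p_t$ is joined to $a$ by one edge and to $b$ by two.

**Theorem 8** *Let $\mathcal T$ be a topology class.*

1. *If every 2-connected member of $\mathcal T$ has at most $s$ branch nodes, where $s\ge2$, then $\varphi(n)$ and $\kappa(n)$ are at most $n^{O(s^2)}$.*
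2. *If there is no such $s$, then $\mathcal T$ contains all fans, all necklaces, or all forks. In this case $\varphi(n)$ and $\kappa(n)$ are at least $2^{\Omega(n)}$.*
3. *We have $\varphi(n)\le2$ for all $n$ if and only if every 2-connected member of $\mathcal T$ is a ring.*

We prove part 1 in Section 3.2, and the other two parts in Section 3.3.

### 3.2 Polynomial Bounds

Let $G$ be 2-connected with $n$ edges. Choose a set $X$ of between $2$ and $s$ nodes which contains all branch nodes. Then $G$ splits into *threads*: paths with distinct ends in $X$ and no interior node in $X$. The number of threads need not be bounded.

Adding a sufficiently small positive number to all costs creates no new optimal flow, so assume that $w>0$. By linear programming duality there are lengths $\ell\ge w$ for which every optimal flow is geodesic.

**Patterns:** Cut a path at its nodes in $X$. The pieces are whole threads, together with at most two proper parts of threads, which we call *stubs*. The *pattern* of the path records its demand edge, its stubs, and its sequence of nodes in $X$. It does not record which thread joins two consecutive nodes of that sequence.

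Take a variable $y_\pi\ge0$ for each pattern $\pi$, and a variable $t_\tau\ge0$ for each thread $\tau$. Impose

$$\sum_{\pi\text{ for }f}y_\pi=h(f)\qquad(f\in F),\tag{7}$$

$$\sum_{\tau\text{ joins }a,b}t_\tau=\sum_{\pi:\ a,b\text{ consecutive}}y_\pi\qquad(\{a,b\}\subseteq X),\tag{8}$$

$$t_\tau+\sum_{\pi:\ e\text{ in a stub of }\pi}y_\pi\le u(e)\qquad(e\in\tau).\tag{9}$$

We minimize the sum of the left sides of (9), weighted by $w$.

A feasible flow gives a solution of the same cost. Conversely, take a $1/k$-integral solution and match the units of size $1/k$ on the two sides of (8). This gives a $1/k$-integral flow on walks, whose loads are the left sides of (9). Shortcutting the walks gives a feasible flow, which is strictly cheaper if any shortcut was needed. So the two optimal values agree, and every positive variable of a rational optimal solution is realized by a geodesic.

Fix an optimal vertex $(y,t)$. For each $f$, use (7) to eliminate one positive variable $y_{\pi_f}$. The remaining positive variables form the unique solution $\xi$ of a system with integral right-hand side. This system consists of the $r\le\binom s2$ equations (8) and the tight constraints (9). It therefore has at most $n+r$ variables.

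On the edges of $G$, the column of $t_\tau$ is the incidence vector of $\tau$. The column of $y_\pi$ is the incidence vector of the stubs of $\pi$ minus that of the stubs of $\pi_f$. Each column is thus nonzero on at most two threads.

**Lemma 9** *Let $\tau$ be a thread of length $\Lambda$ whose ends are at distance $\delta$ in $G$. Identify $\tau$ with $[0,\Lambda]$, and put $M=(\Lambda+\delta)/2$. If a column is nonzero on $\tau$, then for some $p$ its entries on $\tau$ are the values, at the midpoints of the edges, of the function*

$$g(\theta)=\pm(-1)^{\lfloor(\theta-p)/M\rfloor}.$$

**Proof:** There are three kinds of column.

*Case 1: the column of $t_\tau$.* Here $\tau$ lies on a geodesic, so $M=\Lambda$. Take $p=0$.

*Case 2: exactly one end of the demand edge is interior to $\tau$, at $p$.* The two patterns leave $p$ in opposite directions, so the column changes sign only at $p$. Both stubs are shortest paths. Hence $p\le\Lambda-p+\delta$ and $\Lambda-p\le p+\delta$. These say that $p-M\le0$ and $p+M\ge\Lambda$, so $g$ also changes sign in $(0,\Lambda)$ only at $p$.

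*Case 3: both ends are interior to $\tau$, at $p<p'$.* One pattern uses $[p,p']$ and the other uses the rest of $\tau$. So the column changes sign at $p$ and $p'$. Both patterns are realized by geodesics, whence $p'-p=p+\delta+\Lambda-p'$. That is, $p'=p+M$. Since $2M>\Lambda$, the function $g$ has no other sign change in $(0,\Lambda)$. □

**Folding:** We now fold each thread and take differences of consecutive rows, as is customary for circular-ones matrices [1].

Label each tight row of $\tau$ by the midpoint $\theta$ of its edge. If $\theta\ge M$, negate the row and label it $\theta-M$ instead. Since $g(\theta+M)=-g(\theta)$, the entries are still the values of $g$ at the labels. Let the rows be $\sigma_1,\dots,\sigma_j$, with labels $\theta_1\le\dots\le\theta_j$ in $[0,M)$. Put $\sigma_{j+1}=-\sigma_1$, which corresponds to the label $\theta_1+M$.

Along $\sigma_1,\dots,\sigma_{j+1}$, each column is either zero or changes sign exactly once. Replace the rows by $(\sigma_i-\sigma_{i+1})/2$ for $1\le i\le j$. These sum to $\sigma_1$, so the new system is equivalent to the old one. Each column now has at most one nonzero entry, equal to $\pm1$, among the rows of $\tau$.

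Doing this for all threads, we obtain a system

$$C\xi=\beta,\qquad C'\xi=\beta'.$$

Here $C$ is a $0,\pm1$ matrix with at most two nonzeros per column, and $\beta$ is half-integral. The matrix $C'$, which comes from (8), has $r$ rows and entries $0,\pm1$, and $\beta'$ is integral.

**Denominators:** A nonsingular submatrix $C_0$ of $C$ has an inverse with entries in $\{0,\pm\frac12,\pm1\}$ (cf. [9]). Indeed, a row of the inverse solves equations with at most two variables each, all but one of them homogeneous. The homogeneous ones leave the multiples of a $0,\pm1$ vector, and the last one scales this vector by $\pm1$ or $\pm\frac12$.

Take $C_0$ of maximum size. The solutions of $C\xi=\beta$ can then be written as $\xi^0+\sum_i\lambda_ig_i$. Here $\xi^0$ is $\frac14$-integral, and the $g_i$ are independent integer vectors with $\|g_i\|_\infty\le4$.

The full system has a unique solution, so the vectors $C'g_i$ are independent. Hence there are at most $r$ of them. Their entries are at most $4(n+r)$ in absolute value. By Cramer's rule $\xi$, and with it $(y,t)$, is $1/k$-integral for some

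$$k\le4\bigl(4r(n+r)\bigr)^r.$$

As also $r\le n^2$, this proves the bound on $\varphi$.

**Pivots:** Let $x$ be a non-optimal vertex. It uses at most $n^2+n$ paths. Let $\hat x$ have value $1$ on these paths and $0$ elsewhere. Form a new instance with the same costs, whose demands are those fulfilled by $\hat x$. An edge $e$ gets capacity $l_{\hat x}(e)$ if it is tight under $x$, and $l_{\hat x}(e)+1$ otherwise.

The feasible directions at $\hat x$ in the new instance are the same as those at $x$ in the old one. So $\hat x$ is not optimal. If $x^*$ is a $1/k$-integral optimum of the new instance, then $k(x^*-\hat x)$ is an integral improving direction at $x$. Its entries are at most $k(n^2+n)$ in absolute value. This proves part 1.

### 3.3 Lower Bounds

We begin with a Ramsey-type argument in the style of [13].

**Lemma 10** *For each $q$, every 2-connected graph with sufficiently many branch nodes has a $q$-fan, a $q$-necklace or a $q$-fork as a minor.*

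**Proof:** Suppress the nodes of degree two, so that the graph is large and has minimum degree at least three.

*Case 1: there is a cycle $Z$ with at least $4q^4$ nodes.* An *ear* is a path which joins two distinct nodes of $Z$ and has no edge or interior node on $Z$. Let $J$ be the simple graph on $V(Z)$ in which two nodes are adjacent if an ear joins them. By 2-connectivity, $J$ has no isolated node. If a node $v$ has $q$ neighbours in $J$, contract the interiors of the corresponding ears into $v$. This gives a $q$-fan minor.

Otherwise a greedy choice gives an induced matching of $J$ with $q^2$ edges. Their ears are disjoint, since the ends of two intersecting ears would be adjacent in $J$. Delete an edge of $Z$. The ears now define $q^2$ intervals of a path, with distinct ends. Either $q$ of the intervals are disjoint, which gives a $q$-necklace minor, or $q$ of them share an edge. In the latter case, contracting the part of the path on one side of that edge gives a $q$-fan minor.

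*Case 2: there is no such cycle.* A 2-connected graph with a path of length $L$ has a cycle of length at least $\sqrt L$ [5]. So a depth-first search tree has bounded depth, and some node has very many children. The subtree of a child has all its outside neighbours among its ancestors. We therefore find $2q$ disjoint connected sets with the same neighbourhood $Y$, where $|Y|\ge2$.

If $|Y|\ge3$, contract each set to a node, and use one of these nodes to merge two nodes of $Y$. This gives a $q$-fork minor.

If $Y=\{a,b\}$, take an $a$–$b$ path through each set, and an interior node $p$ of this path. By 2-connectivity, a third edge at $p$ extends to a path which first returns to the $a$–$b$ path at another node, and whose interior stays in the set. After contraction, $p$ is joined once to one of $a,b$ and twice to the other. At least $q$ of the sets agree on which is which, and these give a $q$-fork minor. □

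Each of the three families is a chain under taking minors. So under the hypothesis of part 2, $\mathcal T$ contains one of them entirely.

From now on every demand is $2$, and the reference flow puts one unit on each of its two geodesics. An *amplifier* is a 2-connected network of this kind, with some edges pinned at $0$ and a distinguished unpinned edge $e^*$, such that:

- the solutions of the pinned equations are the multiples of an integer vector $\gamma$ which has an entry equal to $1$;
- the excess $\lambda$ of $e^*$ under $\gamma$ satisfies $|\lambda|/2\le\|\gamma\|_\infty\le|\lambda|$.

We call $|\lambda|$ its *gain*.

**Lemma 11** *If $\mathcal T$ contains an amplifier with $n$ edges and gain $|\lambda|$, then $\varphi(n)\ge|\lambda|$ and $\kappa(n)\ge|\lambda|/4$.*

**Proof:** If we also pin $e^*$ at $1$, then by Proposition 1 the unique optimal flow has shifts $\gamma/\lambda$. This gives the first bound.

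If we leave $e^*$ unpinned, the optimal flows form a segment with direction $\gamma$. Let $x$ be the end with the larger load on $e^*$. It is a vertex, and it ceases to be optimal when $w(e^*)$ is raised by any $\epsilon>0$.

As $\epsilon\to0$, any limit of unit improving directions at $x$ is a feasible direction whose original cost is at most zero. It must therefore point along the segment. So for small rational $\epsilon$, every improving direction has two nonzero entries whose ratio is at least $\|\gamma\|_\infty/2$ in absolute value. Scaling the costs to integers gives the second bound. □

For each family we now give an amplifier with $O(q)$ edges and gain $2^{\Omega(q)}$.

**Fans:** Use the lengths of Section 2.2 with $k=3$, rim nodes $1,\dots,2q+2$, and demand edges $f_1,f_3,f_4,\dots,f_{2q-1}$. Pin the rim edges $\{2t+1,2t+2\}$ for $1\le t<q$, and the spokes at $2t$ for $2\le t<q$. By (4) these equations say that $\xi_3=-\xi_1$ and

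$$\xi_{2t}=-\xi_{2t-3},\qquad\xi_{2t+1}=\xi_{2t-3}-\xi_{2t-1}\qquad(2\le t<q).$$

With $\xi_1=1$, the odd-numbered shifts are $1,-1,2,-3,5,\dots$. Let $e^*$ be the last spoke, whose excess is $-\xi_{2q-1}$. The gain is the $q$th Fibonacci number.

**Necklaces:** Take a ring of $24q$ unit edges, with nodes numbered clockwise from $0$. For $1\le j\le3q$, demand edge $j$ joins $4j-2$ to the opposite node $4j-2+12q$. Its first route leaves $4j-2$ clockwise.

Two terminals at nodes $p$ and $p+4$ can be *tied* as follows. Add a path from $p-1$ to $p+5$ whose three edges have lengths $2,4,2$, and move the two terminals, in order, to its interior nodes. The new path is longer than the arc it spans, so no geodesic passes through it. For a moved terminal, both routes become longer by exactly $1$, and they remain its only geodesics. The middle edge has excess $\pm(\xi_j-\xi_{j+1})$, where $j,j+1$ are the two demand edges. We pin this edge.

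Tie the first ends of demand edges $3t-2$ and $3t-1$ for $1\le t\le q$. Tie the opposite ends of $3t$ and $3t+1$ for $1\le t<q$. The spanned arcs are disjoint, so the graph is a subdivision of a minor of a necklace.

Also pin the ring edges $\{12t,12t+1\}$ for $0\le t<q$. They lie outside the spanned arcs, and have excess $\sum_{j\le3t}\xi_j-\sum_{j>3t}\xi_j$. These equations are equivalent to $\xi_{3t-2}+\xi_{3t-1}+\xi_{3t}=0$ for all $t$. With $\xi_1=1$ we get

$$\xi_{3t-2}=\xi_{3t-1}=(-2)^{t-1},\qquad\xi_{3t}=(-2)^t.$$

Let $e^*$ be an end edge of the path which ties $3q-2$ to $3q-1$. The gain is $2^q$.

**Forks:** Take a fork with nodes $p_0,\dots,p_q$, and subdivide each edge $p_tb$ into five. All edges have length $1$. The *level* of a node is its distance from $a$, so $b$ has level $6$. Let $v_t,v'_t$ be the nodes of levels $3,4$ on one $p_t$–$b$ path, and let $r_t$ be the node of level $3$ on the other. Let $o$ be a neighbour of $p_0$ at level $2$.

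For $1\le t\le q$, take demand edges $r_{t-1}v_t$ and $ov'_t$, with shifts $\xi_t$ and $\eta_t$. Each has exactly two geodesics, of length $6$: a first route through $a$, and one through $b$.

Pin each edge $v_tv'_t$ with $t\ge1$, which gives $\eta_t=\xi_t$. Pin $ap_t$ for $1\le t<q$, which gives $\xi_t+\eta_t+\xi_{t+1}=0$. Thus $\xi_{t+1}=-2\xi_t$. With $e^*=ap_q$ the gain is $2^q$.

Lemmas 10 and 11 now prove part 2.

**Half-Integrality:** Nonnegative edge costs are normal in the sense of [15], so by Theorem 4 of that paper every feasible ring instance has a half-integral optimum.

Any other 2-connected graph contains three internally disjoint paths between two nodes $a,b$. In that case $\mathcal T$ contains the graph formed by three such paths with six unit edges each. Let $(i,j)$ be the node of path $i$ at distance $j$ from $a$. Take the demand edges

$$(1,3)(2,3),\qquad(1,1)(2,5),\qquad(1,2)(3,4).$$

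Each has exactly two geodesics, and we take the one through $a$ as its first route. Pin the edge $(1,1)(1,2)$ at $1$, and the edges $(1,2)(1,3)$ and $a(2,1)$ at $0$. The equations are

$$\xi_1-\xi_2+\xi_3=1,\qquad\xi_1-\xi_2-\xi_3=0,\qquad\xi_1+\xi_2=0.$$

The unique optimal flow therefore has shifts $(\frac14,-\frac14,\frac12)$. This proves part 3.

**End Proof of Theorem 8.**
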